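# Stochastic Side Information Makes Sequential Calibration Polylogarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forecaster predicts an arbitrary sequence of $n$ symbols from an alphabet of size $k$. Before each forecast it sees the current symbol through a known memoryless channel. Without this side information, the minimax calibration error grows polynomially in $n$. We show that the error is $O(\log^k n)$ whenever the $k$ output distributions of the channel are linearly independent, however noisy they are, and that it is $\Omega(\sqrt n)$ otherwise. We prove a matching lower bound $\Omega(\log^k n)$ for all channels with bounded likelihood ratios. For any given bounded loss, the forecasts can also be chosen so that best responses to them have regret $O(\log N+\log^k n)$ against $N$ experts. As examples, the minimax error is $\Theta(\log^2 n)$ for a binary symmetric channel and $\Theta(\log n)$ for a binary-input Gaussian channel.

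## 1 Introduction

An online forecaster of an individual sequence is usually judged by its regret against a class of experts under one loss function [2]. Calibration is a more demanding test: among the rounds with any given forecast, the outcome frequencies should agree with that forecast. A bound on the calibration error controls the swap regret for all bounded losses at once, and gives a convergence rate for every convex Blackwell approachability problem [7].

For binary sequences, Foster and Vohra [3] obtained cumulative calibration error $O(n^{2/3})$. Qiao and Valiant [4] showed that the order $\sqrt n$ is unattainable, and Dagan et al. [5] improved both bounds. Noarov [6] recently proved that the minimax error is $n^{\gamma+o(1)}$ with $0.58008<\gamma<0.60791$, against both adaptive and oblivious adversaries.

Several works give the forecaster extra power. Jia, Wu, Evans and Zhu [1] introduced the model used here, in which the forecaster, but not the experts, receives a noisy copy of the current outcome. They call this *sequential side information* (SSI). Their bound improves on the regret $O(\sqrt{n\log N})$ when maximum likelihood decoding of the SSI beats the best expert on every sequence. Dekel et al. [8] obtained logarithmic regret on strongly convex sets from hints that are always correlated with the loss. Neu and Zhivotovskiy [9] obtained horizon-free regret when abstaining is cheaper than guessing. This covers the zero-one loss with binary symmetric SSI, since following the SSI has a fixed expected cost. The closest work on calibration is by Gupta and Ramdas [10]. Their forecaster names two probabilities at distance $2\epsilon$ and is scored on the one nearer the outcome. Its cumulative error is at most $\epsilon n+1/(2\epsilon)$, which is $O(\sqrt n)$ after tuning.

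We determine the value of SSI for calibration, with no tolerance in the error and no requirement that the SSI be accurate.

- The minimax error is polylogarithmic if and only if the output distributions of the channel are linearly independent (Theorems 1 and 3).
- If the likelihood ratios are also bounded, the error is $\Theta(\log^k n)$ (Theorems 1 and 2). This covers every positive channel matrix of rank $k$.
- For binary targets, the power of the logarithm depends on the tails of the likelihood ratio, and every power in $[1,2]$ occurs (Theorem 4 and Section 3).

Our first upper bound follows Hart's minimax approach [11]. The lower bound uses the early stopping and sign preservation ideas of [4, 5]. Like [12], it obtains a fixed sequence by playing against the forecaster's average behaviour. In our model the forecaster can cancel ordinary fluctuations, so the error has to be built from large deviations at many scales.

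## 2 Problem Formulation and Main Results

### 2.1 Probability Forecasts with Experts and Stochastic Side Information

The target $y_1,\dots,y_n$ is an arbitrary sequence in $[k]=\{1,\dots,k\}$, where $k\ge2$ and the horizon $n\ge3$ is known. A channel $W=(W_y)_{y\in[k]}$ is a known family of probability measures on a measurable space. In round $t$ the forecaster observes a fresh sample $S_t\sim W_{y_t}$ and announces a possibly randomised forecast $p_t$ in the probability simplex $\Delta_k$. It then learns $y_t$. Writing $e_y$ for the unit vectors, the calibration error is
$$
\mathrm{Cal}=\sum_{p}\Big\|\sum_{t:\,p_t=p}(e_{y_t}-p)\Big\|_1 .
$$

We describe a loss by a compact set $\mathcal D\subset[0,1]^k$ of decisions, where $d$ costs $d_y$ if the outcome is $y$. For example, the absolute loss of [1] is $\{(x,1-x):x\in[0,1]\}$. Let $d(p)$ minimise $\langle d,p\rangle$ over $\mathcal D$. When there are experts, each $\theta\in[N]$ announces $f_t^\theta\in\mathcal D$ before $S_t$ is drawn. The regret is
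$$
\mathrm{Reg}=\max_\theta\sum_{t=1}^n\langle d(p_t)-f^\theta_t,\,e_{y_t}\rangle .
$$

Logarithms are natural, and $c,C$ denote positive constants that may change from line to line. For $|x|\le1$ we will use $e^x\le1+x+x^2$, together with
$$
\cosh(u+x)\le\cosh u+x\sinh u+x^2\cosh u,\qquad \cosh u-|\sinh u|\le1. \tag{1}
$$

### 2.2 Minimax Expected Calibration Error

Our main quantity, defined without experts, is
$$
K_W(n)=\inf_{\text{forecasters}}\ \max_{y_1,\dots,y_n}\ \mathbb E\,\mathrm{Cal}.
$$
Since $\mathrm{Cal}\le2n$, coupling the SSI sequences gives
$$
\max_y\mathrm{TV}(W_y,W'_y)\le n^{-2}\quad\Longrightarrow\quad|K_W(n)-K_{W'}(n)|\le2. \tag{2}
$$
The upper bound needs only the following condition, which is familiar from discrete denoising [13]. For $k=2$ it says that $W_1\ne W_2$.

**Assumption 1.** The measures $W_1,\dots,W_k$ are linearly independent.

Under this assumption, the map $\phi\mapsto(\int\phi\,dW_z)_z$ from bounded measurable functions to $\mathbb R^k$ is onto. Choose bounded functions $\phi_y$ with $\int\phi_y\,dW_z=\mathbf 1\{y=z\}$, and let
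$$
\varepsilon=\Big(\sup_s\sum_y|\phi_y(s)|\Big)^{-1}\in(0,1].
$$
Call a family $(\pi_y)_{y\in[k]}$ of distributions on a finite set *admissible* if some distribution $\pi$ satisfies $|\pi_y(j)-\pi(j)|\le\varepsilon\pi(j)$ for all $y,j$. The admissible families form a polytope. For each of them,
$$
j\mapsto\pi(j)+\sum_y\phi_y(S)\big(\pi_y(j)-\pi(j)\big) \tag{3}
$$
is a probability vector, and its mean under $S\sim W_y$ is $\pi_y$. The forecaster can therefore sample from $\pi_{y_t}$ without knowing $y_t$.

We now construct the forecaster. Let $\alpha=\varepsilon/2$, let $\rho\in(0,1)$ be small in terms of $k$ and $\varepsilon$, and let $\lambda=\min\{\rho/3,\alpha/(8k^2)\}$. There is a set $G$ of $O(\log^{k-1}n)$ positive probability vectors such that every $q\in\Delta_k$ with $\min_yq_y\ge1/(kn)$ has some $g\in G$ with
$$
|q_y-g_y|\le\rho g_y\quad\text{for all }y. \tag{4}
$$
To obtain $g$, round the $k-1$ numbers $\log(q_y/q_k)$ to multiples of $\rho/2$.

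For $g\in G$, let $y(g)$ index a largest coordinate, and define
$$
g^i=g+\alpha g_i(e_i-g),\qquad \hat g^i=\tfrac12(g+g^i),\qquad i\in[k].
$$
Both families of $k$ points have average $g$. Also $g^i_y/g_y=1+\alpha(\mathbf 1\{y=i\}-g_i)\in[1-\alpha,1+\alpha]$.

An *account* is a pair $j=(g,i)$, and choosing it means forecasting $g^i$. Its balance $b_j\in\mathbb R^k$ is the sum of $e_{y_t}-g^i$ over the rounds in which it was chosen. Each expert has a score $R_\theta$, which increases by $\langle d(\hat g^i)-f_t^\theta,e_{y_t}\rangle$ when $(g,i)$ is chosen. The potential is
$$
\Psi=\sum_{(g,i)}\ \sum_{y\ne y(g)}\cosh(\lambda b_{(g,i),y})+\frac1N\sum_\theta e^{\lambda R_\theta},
$$
with the last sum omitted if there are no experts.

> **Algorithm 1: Calibration with SSI.** Set all balances and scores to zero. For $t=1,\dots,n$:
> 1. Receive the advice. Let $\Psi(j,y)$ be the potential that would result from account $j$ and outcome $y$.
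> 2. Find an admissible family minimising $\max_y\sum_j\pi_y(j)\Psi(j,y)$.
> 3. Receive $S_t$, draw an account $(g,i)$ from (3), and forecast $g^i$.
> 4. Receive $y_t$ and update the balances and scores.

Line 2 is a linear program with $O(\log^{k-1}n)$ variables and constraints.

**Theorem 1.** Under Assumption 1, Algorithm 1 satisfies
$$
\mathbb E\,\mathrm{Cal}\le C\log^kn,\qquad \mathbb E\,\mathrm{Reg}\le C(\log N+\log^kn),
$$
where $C$ depends only on $k$ and $\varepsilon$. This holds even if the target and the advice depend on all earlier rounds.

*Proof.* The main task is to show that the value in line 2 is at most $(1+3/n)\Psi+1$. By the minimax theorem, we may choose the family knowing the law $q$ of the outcome. Suppose first that $\min_yq_y\ge1/(kn)$, and take $g$ as in (4). We use only the accounts $(g,1),\dots,(g,k)$.

*Step 1: a joint law of account and outcome.* Put $r_{iy}=-\rho g_y\operatorname{sgn}b_{(g,i),y}$ for $y\ne y(g)$, and define $r_{i,y(g)}$ by $\sum_yr_{iy}=0$. Since $g_{y(g)}\ge1/k$, we have $|r_{iy}|\le k\rho g_y$ for all $y$. Let
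$$
z_y=\frac{q_y-\sum_ir_{iy}}{g_y}-1,\qquad \pi(i)=\frac1k+\frac{z_i-\bar z}{\alpha},\qquad P(i,y)=\pi(i)g^i_y+r_{iy},
$$
where $\bar z$ is the average of the $z_i$. Then $\langle z,g\rangle=0$ and $|z_y|\le(k^2+1)\rho$. Moreover,
$$
\sum_i\pi(i)g^i_y=g_y\big(1+\alpha\pi(y)-\alpha\langle\pi,g\rangle\big)=g_y(1+z_y),
$$
so the marginals of $P$ are $\pi$ and $q$.

As $\rho\to0$, the quantities $\pi(i)-1/k$, $r_{iy}/g_y$ and $q_y/g_y-1$ tend to zero uniformly. Hence we can fix $\rho=\rho(k,\varepsilon)$ so that $\pi(i)>0$ and
$$
\Big|\frac{P(i,y)}{q_y}-\pi(i)\Big|\le\varepsilon\pi(i),\qquad \Big|P(i,y)-\frac{g^i_y}{k}\Big|\le\frac{\alpha g_y}{8k^2}. \tag{5}
$$
Thus $\pi_y(i)=P(i,y)/q_y$ is admissible, and $0\le P(i,y)\le g_y$. Let $(I,Y)\sim P$.

*Step 2: the balances.* For $y\ne y(g)$, the coordinate $b=b_{(g,i),y}$ changes by $\xi=\mathbf 1\{I=i\}(\mathbf 1\{Y=y\}-g^i_y)$. We have
$$
\mathbb E\xi=-\rho g_y\operatorname{sgn}b,\qquad \mathbb E\xi^2\le P(i,y)+g^i_y\le3g_y .
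$$
By (1) and $\rho\ge3\lambda$, the mean increase of $\cosh(\lambda b)$ is at most $3\lambda^2g_y$. The total over $i$ and $y$ is at most $3k\lambda^2\le1$.

*Step 3: the scores.* Fix $\theta$. Put $u_i=f_t^\theta-d(\hat g^i)\in[-1,1]^k$ and $m_{ij}=\langle u_i,\hat g^j\rangle$ for $i,j\in[k]$. The optimality of $d(\hat g^j)$ gives $m_{jj}\ge\max\{0,m_{ij}\}$. Since $g^i=2\hat g^i-\frac1k\sum_j\hat g^j$,
$$
\Gamma:=\frac1k\sum_i\langle u_i,g^i\rangle=\frac1{k^2}\sum_{i,j}(2m_{jj}-m_{ij})\ge\frac1{k^2}\sum_{i,j}|m_{ij}|.
$$
We also have
$$
m_{ij}=\Big(1-\frac{\alpha g_j}{2}\Big)\langle u_i,g\rangle+\frac\alpha2\,g_ju_{ij},\qquad \langle u_i,g\rangle=\frac1k\sum_jm_{ij}.
$$
Therefore $U:=\sum_{i,j}g_j|u_{ij}|$ satisfies $\frac\alpha2U\le2\sum_{i,j}|m_{ij}|\le2k^2\Gamma$. By (5),
$$
\mathbb E u_{IY}\ge\Gamma-\frac{\alpha U}{8k^2}\ge\lambda U,\qquad \mathbb E u_{IY}^2\le U.
$$
It follows that $\mathbb Ee^{-\lambda u_{IY}}\le1$, so $e^{\lambda R_\theta}$ does not increase in mean.

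*Step 4: conclusion.* For a general $q$, use the family constructed for $q'=(1-1/n)q+(kn)^{-1}(1,\dots,1)$. Since $q\le q'+q/n$ and $0\le\Psi(j,y)\le3\Psi$, this adds at most $3\Psi/n$. This proves the bound on line 2. The final potential therefore satisfies $\mathbb E\Psi_n\le e^3(\Psi_0+n)\le Cn$.

The coordinates of each $b_j$ sum to zero, so
$$
\mathrm{Cal}\le\sum_j\|b_j\|_1\le\frac{2k^2|G|}{\lambda}\log(2\Psi_n),\qquad \max_\theta R_\theta\le\frac{\log(N\Psi_n)}{\lambda}.
$$
Since $\langle d(g^i)-d(\hat g^i),g^i\rangle\le0$, playing $d(g^i)$ in place of $d(\hat g^i)$ in all rounds of account $j=(g,i)$ costs at most $\|b_j\|_1$. Hence $\mathrm{Reg}\le\max_\theta R_\theta+\sum_j\|b_j\|_1$. Jensen's inequality finishes the proof. ∎

The calibration bound also applies to objectives that the forecaster does not know. Grouping the rounds by forecast gives two examples.

- For every loss $\mathcal D$ and every map $\psi:\Delta_k\to\mathcal D$, we have $\sum_t\langle d(p_t)-\psi(p_t),e_{y_t}\rangle\le\mathrm{Cal}$. Constant maps $\psi$ are the constant experts of [1].
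- Let $u(a,y)$ be vector payoffs of norm at most one. Let $\mathcal C$ be a convex set such that each $p$ has an action $a(p)$ with $\sum_yp_yu(a(p),y)\in\mathcal C$, where mixed actions are scored by their mean payoff. Playing $a(p_t)$ brings the average payoff within $\mathrm{Cal}/n$ of $\mathcal C$.

We next show that the exponent $k$ cannot be reduced.

**Theorem 2.** Suppose that $W_y\le LW_z$ for all $y,z$, where $L\ge e$. There are constants $c,C$ depending only on $k$ such that, whenever $\log n\ge C\log L$,
$$
K_W(n)\ge c\Big(\frac{\log n}{\log L}\Big)^k .
$$

*Proof.* Let $m$ be an odd positive integer, and set $A=3kL$, $M=8km$ and $B=m^k$. Suppose that a forecaster has $\mathbb E\,\mathrm{Cal}\le B$ on every target. We derive a contradiction when $n\ge A^{Cm}$. The theorem follows by taking the largest such $m$.

*Step 1: mean balances.* For a word $w$ of length at most $n$ and a Borel set $Q\subset\Delta_k$, let
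$$
\beta_y(w,Q)=\mathbb E\sum_{t\le|w|}\mathbf 1\{p_t\in Q\}\big(\mathbf 1\{w_t=y\}-p_{t,y}\big),
$$
where the target begins with $w$. This is a deterministic function of $w$, with absolute value at most $B$ when $|w|=n$. Appending the letter $y$ cannot decrease it, and appending another letter cannot increase it. Hence
$$
|\beta_y(w,Q)|\le B\quad\text{for all }w,y,Q. \tag{6}
$$
We will grow a random word that violates (6) with positive probability. From now on, probabilities refer to this word.

Let $\pi_{w,z}$ be the law of the forecast in round $|w|+1$ when the target begins with $wz$. Only the law of the last SSI sample depends on $z$, so $\pi_{w,z}\le L\pi_{w,z'}$. Suppose that the next letter $Z$ has law $q$, and put $\bar\pi=\sum_zq_z\pi_{w,z}$. Then $\bar\pi/L\le\pi_{w,z}\le L\bar\pi$. The increment of $\beta_y(\cdot,Q)$ is $U-V$, where
$$
U=\mathbf 1\{Z=y\}\,\pi_{w,y}(Q),\qquad V=\int_Qp_y\,d\pi_{w,Z}(p)
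$$
both lie in $[0,1]$.

If $Q\subset\{p_y\le q_y/A\}$, then $\mathbb EU\ge q_y\bar\pi(Q)/L$ and $\mathbb EV\le q_y\bar\pi(Q)/A$. Using $(U-V)^2\le U+V$, we get
$$
\mathbb E(U-V)\ge\frac{q_y\bar\pi(Q)}A,\qquad \mathbb Ee^{-(U-V)/2}\le1-\tfrac14\mathbb EU+\tfrac34\mathbb EV\le1. \tag{7}
$$
If $Q\subset\{p_y>Aq_y\}$, then $\mathbb EV\ge Aq_y\bar\pi(Q)$ and $\mathbb EU\le Lq_y\bar\pi(Q)$. In the same way,
$$
\mathbb E(V-U)\ge\frac{q_y\bar\pi(Q)}A,\qquad \mathbb Ee^{(U-V)/2}\le1. \tag{8}
$$

*Step 2: boxes and visits.* Let $s=(40k\,2^{km}BA^{2m+1})^{-1}$. For each $(i_2,\dots,i_k)\in[m]^{k-1}$, define a distribution $q$ by
$$
q_y=A^{-2i_y}\ \ (2\le y<k),\qquad q_k=sA^{-2i_k},
$$
with the remaining mass on letter 1. Its smallest coordinate is $q_k$. Its *box* is
$$
Q=\{p:\ q_y/A<p_y\le Aq_y\text{ for }2\le y\le k\}.
$$
The $m^{k-1}$ boxes are disjoint. We call $\beta_k(w,Q)$ the *balance* of $Q$.

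A *visit* to $Q$ appends independent letters of law $q$, possibly none, until the balance of $Q$ has absolute value at least $M$. If the word reaches length $n$, the visit and the whole construction end.

Fix $y\ge2$ and consider $\beta_y(\cdot,\{p_y\le q_y/A\})-\beta_y(\cdot,\{p_y>Aq_y\})$. By (6), it changes by at most $4B$ during a visit. Summing the drifts in (7) and (8) gives, conditionally on the word at the start of the visit,
$$
\mathbb E\sum_{t\text{ in the visit}}\bar\pi_t\big(p_y\notin(q_y/A,Aq_y]\big)\le\frac{4AB}{q_y}. \tag{9}
$$

*Step 3: visits are short.* Obtain $q^*$ from $q$ by moving mass from letter 1 to letter $k$ so that $q_k^*=8Aq_k$. Cut the visit into blocks of $\ell=\lceil24M/q_k^*\rceil$ letters, and condition on the past at the start of a block.

Draw all $\ell$ letters of the block, discarding any that fall after the visit ends. Let $\tau\le\ell$ be the number retained. Let $T$ be the sum of $\bar\pi_t(Q^c)$ over these $\tau$ rounds, with $\bar\pi_t$ always computed from $q$. Both $\tau$ and $T$ are functions of the $\ell$ letters. Let $F$ be the event that the visit ends in this block or $T\ge\ell/(2L)$.

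Suppose for the moment that the letters are drawn from $q^*$. In each retained round, the drift of the balance is at least
$$
q_k^*\pi_{w,k}(Q)-Aq_k\ \ge\ q_k^*\Big[\big(1-L\bar\pi_t(Q^c)\big)^+-\tfrac18\Big].
$$
The balance changes by at most $2M+1\le3M$ over the retained rounds. Hence
$$
\mathbb E^*(\tau-LT)^+\le\frac\ell8+\frac{3M}{q_k^*}\le\frac\ell4 .
$$
Outside $F$ we have $\tau-LT>\ell/2$, so $\mathbb P^*(F)\ge1/2$.

The relative entropy of the block under $q^*$ with respect to $q$ is at most $\ell q_k^*\log(8A)\le25M\log(8A)$. Data processing gives
$$
\mathbb P^*(F)\log\frac1{\mathbb P(F)}\le25M\log(8A)+\log2,
$$
so $\mathbb P(F)\ge\omega:=\frac14(8A)^{-50M}$.

Let $J$ be the number of blocks started in the visit. Only one block can end the visit, and (9) bounds the expected total of $T$ over the blocks. Therefore
$$
\omega\,\mathbb EJ\le1+\frac{2L}{\ell}\cdot\frac{4kAB}{q_k}.
$$
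Each of $\ell$, $1/\omega$, $1/q_k$ and $B$ is at most $A^{Cm}$. Thus the expected length of a visit is at most $\ell\,\mathbb EJ\le A^{Cm}$.

*Step 4: the order of the visits.* A *column* consists of the $m$ boxes with given $i_2,\dots,i_{k-1}$, ordered by increasing $q_k$. For $k=2$ there is one column. Call a box *positive* if its last visit ended with balance at least $M$ and all later visits in its column were to higher boxes. Call it *negative* if its last visit ended with balance at most $-M$ and all later visits in its column were to lower boxes.

The following procedure $\mathsf P(a,b)$ uses only the top $a+b-1$ boxes of a column. It returns either $a$ positive boxes or $b$ negative boxes. If $a=0$ or $b=0$, it returns the corresponding empty set. Otherwise, let $Q$ be the lowest of these boxes.

1. Run $\mathsf P(a,b-1)$. If it returns $a$ positive boxes, return them.
2. Otherwise it has returned $b-1$ negative boxes above $Q$. Visit $Q$. If its balance ends negative, return these boxes and $Q$.
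3. Otherwise run $\mathsf P(a-1,b)$. Return its $b$ negative boxes, or its $a-1$ positive boxes together with $Q$.

Induction on $a+b$ shows that the procedure is correct and makes at most $2^{a+b-1}-1$ visits. We run it with $a=b=(m+1)/2$ in each column in turn. In total there are at most $m^{k-2}2^m\le2^{km}$ visits.

*Step 5: the balances survive.* We show that each of three bad events has probability at most $1/10$.

The first is that the word reaches length $n$. For $n\ge A^{Cm}$, the bound follows from Step 3 and Markov's inequality.

The second is that a box's balance drops to $M/2$ or less while the box is positive and its column is being processed, or rises to $-M/2$ or more in the negative case. During visits to higher boxes of the column, (7) applies with $y=k$. During visits to lower boxes, (8) applies. By the maximal inequality for nonnegative supermartingales, this failure has probability at most $e^{-M/4}$ after each visit. The total is at most $(2e^{-2})^{km}<1/10$.

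The third is that the absolute changes of all balances during visits to *other* columns sum to more than 1. In a given round, let $Q'$ be the union of the boxes outside the current column. Since $p_k\le s/A$ in every box, the expected absolute changes of their balances sum to at most
$$
(Lq_k+s/A)\,\bar\pi_t(Q')\le s\,\bar\pi_t(Q').
$$
Every $p\in Q'$ has $p_y\notin(q_y/A,Aq_y]$ for some $2\le y<k$. By (9), the expected total is at most $2^{km}s\cdot4kBA^{2m+1}=1/10$, and Markov's inequality applies.

Some word therefore avoids all three events. At its end, at least $m^{k-1}/2$ boxes have absolute balance at least $M/2-1\ge3km$. At least half of them share a sign. Their union $Q$ has $|\beta_k(w,Q)|\ge\frac{3k}{4}m^k>B$, contradicting (6). ∎

Theorems 1 and 2 give $K_W(n)=\Theta(\log^kn)$ under Assumption 1 and bounded likelihood ratios. The rate is the same for fixed and adaptive targets. The next result shows that Assumption 1 is necessary for any polylogarithmic rate.

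**Theorem 3.** If Assumption 1 fails, then $K_W(n)=\Omega(\sqrt n)$.

*Proof.* Choose $v$ with $\sum_yv_yW_y=0$ and $\max_y|v_y|=1$. Draw the targets $Y_t$ independently and uniformly. For every bounded $\phi$ we have $\mathbb E[v_{Y_t}\phi(S_t)]=0$, so $v_{Y_t}$ has mean zero given the past and $p_t$. With $\mu_t=\langle v,p_t\rangle$,
$$
\mathrm{Cal}\ge\Big|\sum_t(v_{Y_t}-\mu_t)\Big|,\qquad \mathrm{Cal}\ge\sum_t\operatorname{sgn}(\mu_t)(\mu_t-v_{Y_t}).
$$
The last sum has mean $\mathbb E\sum_t|\mu_t|$. Adding the two bounds gives $2\,\mathbb E\,\mathrm{Cal}\ge\mathbb E|\sum_tv_{Y_t}|=\Omega(\sqrt n)$. ∎

### 2.3 A Sharper Upper Bound for Binary Targets

Rare but highly informative outputs can lower the rate further. Label the two outcomes $0$ and $1$, and identify a forecast with the probability it gives to $1$. For a binary-input channel $W$ and $v\ge0$, define
$$
H^y_W(v)=\sup_E\big(W_y(E)-e^vW_{1-y}(E)\big),\qquad H_W=\min\{H_W^0,H_W^1\}.
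$$
We use Blackwell's comparison theorem for two hypotheses [14]. It states that if $H^y_P(v)\le H^y_W(v)$ for both $y$ and all $v\ge0$, then a single Markov kernel maps $W_0$ to $P_0$ and $W_1$ to $P_1$. We need it only when $P$ has countably many outputs.

**Theorem 4.** Let $0<h\le1$, and suppose that
$$
H_W(v)\ge he^{-v^2/h^2}\quad\text{for }0\le v\le h\sqrt{2\log n}. \tag{10}
$$
Then $K_W(n)\le Ch^{-2}\log n$ for an absolute constant $C$.

*Proof.* Modify the channel so that it reveals its input with probability $n^{-2}$, using two new output symbols. This replaces $H_W$ by $(1-n^{-2})H_W+n^{-2}$. By (2), we may therefore assume (10) for all $v\ge0$. Let $a=c_0h$, where $c_0$ is a small absolute constant. The constants below are absolute and do not depend on $c_0$.

*Step 1: forecast laws whose errors telescope.* The forecasts are the numbers $z_j$, $j\in\mathbb Z$, where $z_u=1/(1+e^{-au})$. Define
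$$
F_j(x)=\frac1a\int_0^xe^{-(j-u)^2}du .
$$
The forecaster keeps a state $x$, initially $0$. Given $x$, choose $x^1>x>x^0$ so that
$$
\pi_y(j)=\frac{F_j(x^y)-F_j(x)}{y-z_j}
$$
sums to one over $j$. This is possible because the sum increases continuously from $0$ to $\infty$ with $|x^y-x|$. After outcome $y$, the state becomes $x^y$. The states $x_t$ and the laws $\pi_{y,t}$ of round $t$ depend only on the target, and
$$
\sum_t(y_t-z_j)\,\pi_{y_t,t}(j)=F_j(x_n). \tag{11}
$$

For all $u$ we have $1\le\sum_je^{-(j-u)^2}\le2$. Together with $|y-z_j|\le1$, this gives $|x^y-x|\le a$. The function $u\mapsto\log|y-z_u|$ is $a$-Lipschitz. Writing $\nu_j=1+|j-x|$, we obtain
$$
\pi_y(j)=\kappa_y\,e^{-(j-x)^2+O(a\nu_j)},\qquad \kappa_y=\frac{|x^y-x|}{a\,|y-z_x|}.
$$
Summing over $j$ shows that $\kappa_y\sum_ie^{-(i-x)^2}=e^{O(a)}$. Hence $\kappa_y=O(1)$ and
$$
\pi_y(j)=\frac{e^{-(j-x)^2}}{\sum_ie^{-(i-x)^2}}\;e^{O(a\nu_j)}. \tag{12}
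$$

Since $1-z_x\le e^{-ax}$, an outcome $1$ increases $e^{ax}$ by at most $2a(x^1-x)e^{ax}\le2a^2\kappa_1=O(1)$. An outcome $0$ decreases it. The symmetric statement holds for $e^{-ax}$. Thus all states satisfy $|x_t|\le X:=Ca^{-1}\log n$.

*Step 2: correcting the sampling error.* We add feedback in the spirit of the self-balancing walk [15]. Let $T_y(j)=\sum_{i\ge j}\pi_y(i)$ and $m_y(j)=\min\{T_y(j),1-T_y(j)\}$.

For $i>j\ge x$ we have $(i-x)^2-(j-x)^2\ge\nu_i+\nu_j-2$. For small $c_0$, (12) then gives $\pi_y(i)/\pi_y(j)\le e^{1-(i-j)/2}$. Summing this bound, or its mirror image when $j\le x$, yields
$$
m_y(j)+m_y(j+1)\le C\pi_y(j). \tag{13}
$$

Let $j_t$ be the index forecast in round $t$. Let $D_y(j)$ be the sum of $\mathbf 1\{j_t\ge j\}-T_{y,t}(j)$ over the past rounds with outcome $y$. Define
$$
P_y(j)=\pi_y(j)-a\,m_y(j)\operatorname{sgn}D_y(j)+a\,m_y(j+1)\operatorname{sgn}D_y(j+1).
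$$
The corrections telescope, and $P_y(j)=\pi_y(j)(1+O(a))$ by (13). So $P_y$ is a probability distribution that also satisfies (12).

In particular, $|\log(P_1(j)/P_0(j))|\le Ca\nu_j$. Therefore
$$
H_P^y(v)\le\sum_{j:\,Ca\nu_j>v}Ca\nu_jP_y(j)\le Ca\,e^{-v^2/(Ca^2)}\le he^{-v^2/h^2}
$$
when $c_0$ is small. By Blackwell's theorem, the forecaster can use $S_t$ to draw $j_t$ from $P_{y_t}$. It does so and announces $z_{j_t}$.

*Step 3: the error.* Fix the target, $y$ and $j$. In a round with outcome $y$, write $D=D_y(j)$ and $m=m_y(j)$. Given the past, the increment $\xi$ of $D$ satisfies
$$
\mathbb E\xi=-am\operatorname{sgn}D,\qquad\mathbb E\xi^2\le\mathbb E|\xi|\le3m .
$$
With $\eta=a/6$, (1) gives
$$
\mathbb E[\cosh(\eta(D+\xi))\mid\text{past}]\le(1-3\eta^2m)\cosh(\eta D)+6\eta^2m .
$$
Because $m$ is determined by the target, induction gives $\mathbb E\cosh(\eta D)\le2$ at all times. Hence $\mathbb E|D_y(j)|\le12/a$.

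For $|j|>X+\log n$ we use instead $\mathbb E|D_y(j)|\le3\sum_tm_{y,t}(j)\le Cne^{-(|j|-X)}$. These terms sum to $O(1)$.

Finally, (11) gives
$$
\sum_{t:\,j_t=j}(y_t-z_j)=F_j(x_n)+\sum_y(y-z_j)\big(D_y(j)-D_y(j+1)\big).
$$
Since $\sum_j|F_j(x_n)|\le2X/a$, we conclude that $\mathbb E\,\mathrm{Cal}\le C(X+\log n)/a\le Ca^{-2}\log n$. ∎

## 3 Examples

We now treat the two channels studied in [1]. In both cases the bounds also match in the noise level over a range of parameters. The symbol $\asymp$ denotes equality up to absolute constant factors, for all $n$ above an absolute constant.

### 3.1 Binary Symmetric SSI

Let $S_t$ equal $y_t$ with probability $1-\delta$, and $1-y_t$ otherwise.

**Corollary 1.** For every fixed $\delta\notin\{0,\frac12,1\}$, we have $K_W(n)=\Theta(\log^2n)$. For $e^{-\sqrt{\log n}}\le\delta\le\frac14$,
$$
K_W(n)\asymp\Big(\frac{\log n}{\log(1/\delta)}\Big)^2 .
$$

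*Proof.* The first claim follows from Theorems 1 and 2. For the second, take $L=(1-\delta)/\delta\ge3$. Theorem 2 gives the lower bound. For $v\le\frac12\log L$,
$$
H_W(v)\ge(1-\delta)(1-L^{-1/2})\ge\tfrac14 .
$$
So (10) holds with $h=\log L/(4\sqrt{\log n})\le\frac14$, and Theorem 4 gives the upper bound. ∎

### 3.2 Gaussian SSI

Let $S_t=y_t+\sigma Z_t$, where the $Z_t$ are independent standard normal variables.

**Corollary 2.** For every fixed $\sigma>0$, we have $K_W(n)=\Theta(\log n)$. For $1\le\sigma\le\sqrt{\log n}$,
$$
K_W(n)\asymp\sigma^2\log n .
$$

*Proof.* Let $\sigma\ge1$. Under $W_1$, the log-likelihood ratio is $Z/\sigma+1/(2\sigma^2)$. By symmetry,
$$
H_W(v)\ge(1-e^{-1/\sigma})\,\mathbb P(Z\ge\sigma v+1)\ge\frac c\sigma e^{-\sigma^2v^2}
$$
with $c\le1$. Theorem 4 applies with $h=c/\sigma$. If $\sigma<1$, the forecaster adds noise to reach $\sigma=1$.

For the lower bound, condition both output laws on $[-T,1+T]$, where $T=3\sigma\sqrt{\log n}$. This moves each law by at most $n^{-2}$ in total variation, and the two normalising constants are equal. For large $n$, the absolute log-likelihood ratio is then at most
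$$
\frac{2T+1}{2\sigma^2}\le\frac{4\sqrt{\log n}}{\sigma}.
$$
Theorem 2 and (2) give $K_W(n)\ge c\sigma^2\log n-2$. ∎

Thus, for large $n$, every Gaussian channel is more valuable for calibration than every noisy binary symmetric channel. Maximum likelihood decoding, as used in [1], turns the first kind of channel into the second, and raises the minimax error from order $\log n$ to order $\log^2n$. Other additive noises give all the intermediate powers.

**Corollary 3.** If the additive noise has density proportional to $e^{-|z|^\beta}$ with $1\le\beta\le2$, then $K_W(n)=\Theta\big((\log n)^{2/\beta}\big)$.

*Proof.* Constants may depend on $\beta$. Condition the outputs as above, with $T=C(\log n)^{1/\beta}$. The absolute log-likelihood ratio is at most $\beta(T+1)^{\beta-1}$, so Theorem 2 and (2) give the lower bound.

For $\beta=1$, the upper bound is Theorem 1. For $\beta>1$, put $r=\beta/(\beta-1)\ge2$. At the output $1+z$ with $z\ge0$, the log-likelihood ratio is at least $z^{\beta-1}$. The event $\{z\ge(v+1)^{1/(\beta-1)}\}$ therefore gives $H_W(v)\ge ce^{-Cv^r}$. Hence (10) holds with $h=c'(\log n)^{1/r-1/2}$ for a small $c'$. Theorem 4 gives the exponent $2-2/r=2/\beta$. ∎

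## 4 Conclusion and Future Works

A noisy view of the current outcome reduces the minimax calibration error from polynomial to polylogarithmic exactly when the output distributions are linearly independent. With bounded likelihood ratios, the power of the logarithm equals the alphabet size. For binary targets, unbounded ratios can reduce this power, and for Gaussian noise it is one.

Three questions remain open. We have not found the exact power for general channels with unbounded likelihood ratios. Theorem 4 uses the fact that the target is fixed in advance, so against adaptive targets the Gaussian rate is only placed between $\log n$ and $\log^2n$. Finally, we do not know whether a forecaster with optimal calibration error must pay the term $\log^kn$ in its regret.
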